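# WHEN A LOAD-BALANCING GRADIENT OVERLOADS EXPERTS: A SHARP STABILITY THRESHOLD FOR LINEAR SWITCH ROUTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Switch auxiliary loss takes its smallest values at unbalanced routings, but training uses only its gradient with the hard loads detached. We ask whether this gradient balances a linear top-$k$ router with $N\ge 2k$ experts. We study population gradient flow with weight decay on a fixed, bounded token distribution with no mass orthogonal to its mean. Let $q$ be the fraction of tokens that have negative inner product with the mean token. Without a task gradient, and for every positive loss coefficient, the uniform router is

$$\text{stable if } q<k/N,\qquad\text{unstable if } q>k/N.$$

The threshold has global consequences when the coefficient is small relative to weight decay and the task gradient is small relative to the coefficient. Below it, loads balance in mean square from every initialization, up to an error that vanishes with the task gradient. Above it, any $k$ experts can permanently capture about a fraction $q$ of the tokens, while having the lowest soft masses and keeping the loss below 1. Weak Brownian noise then leads to capture from every initialization, with long-run probability near one. For top-1 routing with many experts and a mild regularity condition, so does noiseless training from a Gaussian initialization. Finally, in a high-dimensional Gaussian model with many experts, we construct stable overloaded equilibria at large coefficients and any fixed logit scale.

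## 1 INTRODUCTION

A mixture-of-experts layer is efficient only when its router spreads tokens over the experts. The standard way to encourage this is the auxiliary loss of Fedus et al. (2022),

$$L=N\langle f,P\rangle ,$$

where $f$ is the vector of hard loads and $P$ is the mean softmax gate. Anonymous (2027) showed that the top-1 infimum of $L$ is $(4+o(1))/N$, approached with about half the experts unused. That paper also found trained layers with $L<1$, in which hard load and soft mass are negatively correlated. Tao et al. (2026) report a run in which the loss improves while imbalance grows.

These results concern the value of the loss, and they leave a natural defense of the method. Training treats $f$ as a constant. The resulting gradient pushes against overloaded experts, and with independent token logits it vanishes only at uniform load. The update might therefore balance the experts even though the scalar does not measure balance. Anonymous (2027) proved that this update has no global potential in general, and left open which routing patterns are reached when parameters are shared.

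We show that with a shared linear router, the update itself can create and maintain overload. Let $m$ be the mean token and put

$$q=\Pr(\langle m,x\rangle<0).$$

Consider top-1 routing in which expert 1 has the row $-bm$, with $b>0$ small, and all other rows are zero. Expert 1 wins exactly the tokens with $\langle m,x\rangle<0$, so its load is $q$. If $q>1/N$, it is overloaded, and the gradient lowers its mean soft mass by moving its row further along $-m$. This *raises* its logit on every token it already holds.

We prove that this example identifies the exact threshold. Write $\alpha$ for the loss coefficient, $\lambda$ for the weight decay and $\gamma$ for a bound on the task gradient. By *weak coupling* we mean that $\alpha/\lambda$ and $\gamma/\alpha$ are sufficiently small. In this regime logits become small and the balancing term dominates the task.

**Contributions.** All results concern the flow defined in Section 2.

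1. **A sharp threshold.** For all $\alpha,\lambda>0$ and no task gradient, the uniform router is stable for $q<k/N$ and unstable for $q>k/N$. Under weak coupling, all trajectories approximately balance in the first case. In the second, every set of $k$ experts has a trap with explicit loads and $L<1$ (Section 3).
2. **Capture from ordinary initializations.** Above the threshold and under weak coupling, small Brownian noise leads to capture from every initialization. Without noise, fix a token law with $q>0$ and bounded density along $m$, and any $\eta>0$. For large $N$, weakly coupled top-1 training from a Gaussian initialization sends about a fraction $q$ or more of the tokens to $N^\eta$ experts, with high probability (Section 4).
3. **Logits of order one.** When all tokens have a positive margin along $m$, we bound the average imbalance at any logit scale. In a high-dimensional Gaussian model with $q>0$ and many experts, a large Switch coefficient creates a stable overloaded equilibrium for a perfectly balanced task (Section 5).

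## 2 SETUP

Fix $1\le k\le N/2$ and a random token $x\in\mathbb R^d$ with $\|x\|\le1$. Norms are Euclidean or Frobenius. Define

$$m=\mathbb Ex,\qquad s=\langle m,x\rangle,\qquad q=\Pr(s<0),\qquad \omega(\sigma)=\Pr(|s|\le\sigma).$$

We assume $\Pr(s=0)=0$. Thus $m\ne0$, and $\omega(\sigma)\to0$ as $\sigma\to0$. Finite datasets are allowed.

A router $W\in\mathbb R^{N\times d}$ has gates $p(x)=\operatorname{softmax}(Wx)$. Let $T(z)$ be the mean of the $k$ largest entries of $z$, so that

$$T(z)=\max\Big\{\langle\pi,z\rangle:\ 0\le\pi_i\le 1/k,\ \sum_i\pi_i=1\Big\}.$$

An *assignment* $\pi(x)$ is any maximizer for $z=Wx$, so ties may be split arbitrarily. Put

$$f=\mathbb E\pi,\qquad P=\mathbb Ep,\qquad u=\mathbf 1/N,\qquad e=f-u.$$

With $J=\operatorname{diag}(p)-pp^\top$, the detached gradient of $L$ is $\Gamma=N\,\mathbb E[Jf\,x^\top]$. We study

$$\dot W=-\lambda W-\alpha\Gamma+G(t),\qquad\|G(t)\|\le\gamma. \tag{1}$$

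The measurable term $G$ is otherwise arbitrary. It can be the descent direction of any task loss, evaluated along the trajectory.

A solution is an absolutely continuous path, with jointly measurable assignments, that satisfies Eq. (1) almost everywhere. This is the usual differential-inclusion convention (Filippov, 1988), and our statements hold for every solution. Subtracting the mean row changes neither gates nor assignments, so we take $\mathbf 1^\top W=\mathbf 1^\top G=0$. The *uniform router* is $W=0$.

**Rescaling.** Set

$$\delta=\alpha/\lambda,\qquad\zeta=\gamma/\alpha,\qquad X=W/\delta,$$

and measure time in units of $1/\lambda$. Unless stated otherwise, constants $c,C>0$ depend only on $N$, $k$ and the token law.

The matrix $J$ is a bounded Lipschitz function of the logits, $J\mathbf 1=0$, and $NJ=I-\mathbf 1\mathbf 1^\top/N$ at zero logits. Hence

$$\dot X=-X-em^\top+R,\qquad\|R\|\le C\delta\|X\|\|e\|+\zeta. \tag{2}$$

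Write $X=-ym^\top+A$ with $Am=0$. Then $\sum_iy_i=0$ and

$$Xx=-sy+Ax,\qquad\|\dot y+y-e\|\le\frac{\|R\|}{\|m\|},\qquad\frac{d}{dt}\|A\|\le-\|A\|+\|R\|. \tag{3}$$

Since $\Gamma$ is bounded, $\frac d{dt}\|X\|\le-\|X\|+C$ for $\zeta\le1$. Every solution therefore enters an invariant ball $\|X\|\le C_0$, where we take $C_0\ge3$. In that ball, $\|R\|\le C(\delta+\zeta)$.

Equation (3) shows the mechanism. The vector $y$ is approximately a moving average of the load error. Tokens with $s>0$ prefer experts that have been underloaded, while tokens with $s<0$ prefer experts that have been overloaded.

## 3 THE SHARP THRESHOLD

**Theorem 3.1 (Balance below the threshold).** *Let $q<k/N$. For every $\delta>0$ there are $\rho,C_\delta>0$ such that every solution with $\|X(0)\|\le\rho$ and $\zeta\le\rho$ satisfies $\|X(t)\|\le C_\delta(e^{-t/2}\|X(0)\|+\zeta)$ and*

$$\limsup_{t\to\infty}\int_t^{t+1}\|f-u\|^2\le\inf_{\sigma>0}\Big\{\omega(\sigma)+\frac{C_\delta\zeta}{\sigma}\Big\}. \tag{4}$$

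*If $\delta$ and $\zeta$ are sufficiently small, Eq. (4) holds from every initialization.*

The right side of Eq. (4) tends to zero with $\zeta$, and equals zero without a task gradient. Hard routing is invariant under scaling, so Eq. (4) does not follow merely from the router becoming small.

**Theorem 3.2 (Capture above the threshold).** *Let $q>k/N$.*

*(a) For every $\delta>0$ and $G=0$, the uniform router is unstable. There is $\rho>0$ such that every neighborhood of $0$ contains a nonempty open set from which all solutions reach $\|X\|\ge\rho$.*

*(b) Let $\theta>0$ and let $S$ be any set of $k$ experts. For sufficiently small $\delta$ and $\zeta$, there is a nonempty open set of initializations from which every solution satisfies, at all large times,*

$$\Big|f_i-\frac qk\Big|\le\theta\quad(i\in S),\qquad\max_{i\in S}P_i<\min_{i\notin S}P_i,$$

*and*

$$\left|\frac{1-L}{\delta\|m\|^2}-\frac{(qN-k)^2}{Nk(N-k)}\right|\le\theta.$$

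Each captured expert carries about $qN/k$ times its fair load. The collapse can be nearly complete even for unit-norm tokens. Give $(1,0)$ probability $\epsilon$, and divide the remaining mass equally between $(-\epsilon/2,\pm\sqrt{1-\epsilon^2/4})$. The mean points along $(1,0)$, so $q=1-\epsilon$.

### 3.1 A signed potential

The main term of Eq. (2) shifts the logits of a token at a speed proportional to $s$. Weighting that token by $1/s$ removes this factor.

**Lemma 3.3 (Dissipation).** *For every solution, every $\sigma>0$ and every interval $\mathcal I$ of length at most one,*

$$\int_{\mathcal I}\|e\|^2\le\omega(\sigma)+\frac1\sigma\sup_{\mathcal I}\big(3\|X\|+\|R\|\big).$$

*Proof.* For fixed $x$ and $t$, the function $t'\mapsto T(X(t')x)-\langle\pi(t,x),X(t')x\rangle$ is nonnegative and vanishes at $t'=t$. Therefore

$$\frac d{dt}T(Xx)=\langle\pi,\dot Xx\rangle\quad\text{for almost every }t. \tag{5}$$

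Let $U=\mathbb E[\mathbf 1\{|s|>\sigma\}\,T(Xx)/s]$, so that $|U|\le\|X\|/\sigma$. By Eqs. (2) and (5) and Fubini's theorem,

$$\dot U\le-U-\mathbb E\big[\mathbf 1\{|s|>\sigma\}\langle\pi,e\rangle\big]+\frac{\|R\|}\sigma\le-U-\|e\|^2+\omega(\sigma)+\frac{\|R\|}\sigma.$$

Here we used $\langle f,e\rangle=\|e\|^2$ and $|\langle\pi,e\rangle|\le1$. Integrating over $\mathcal I$ proves the claim. □

### 3.2 Proof of Theorem 3.1

The threshold enters through a bound on $\langle y,e\rangle=\mathbb E\langle\pi,y\rangle$. Choose $\sigma>0$ with $q_\sigma:=\Pr(s\le\sigma)<k/N$.

For a token with $s>\sigma$, compare $\pi$ with the assignment to the $k$ smallest entries of $y$. Optimality of $\pi$ gives

$$\langle\pi,y\rangle\le-T(-y)+2\|A\|/\sigma.$$

For every other token,

$$\langle\pi,y\rangle\le T(y)\le\frac{N-k}{k}\,T(-y).$$

The last inequality holds because $kT(y)$ is the sum of the $N-k\ge k$ largest entries of $-y$. By compactness, $T(-y)\ge c\|y\|$ on $\mathbf 1^\perp$. Averaging over tokens gives

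$$\langle y,e\rangle\le-\Big(1-\frac{Nq_\sigma}k\Big)T(-y)+\frac{2\|A\|}\sigma\le-c\|y\|+C\|A\|.$$

By Eq. (3), there are therefore $K,r_0>0$ such that $\frac d{dt}\|y\|\le-\|y\|$ whenever $\|y\|>K\|A\|$ and $\|R\|\le r_0$. Put $a=\max\{\|A\|,\|y\|/K\}$, which is a norm equivalent to $\|X\|$. While $\|R\|\le r_0$,

$$\dot a\le-a+\|R\|\le(-1+C_1\delta\|e\|)\,a+\zeta. \tag{6}$$

Suppose first that $\delta$ and $\zeta$ are small. Every solution eventually has $\|R\|\le r_0$ and $C_1\delta\|e\|\le1/2$. Thus $\limsup a\le2\zeta$, and Lemma 3.3 gives Eq. (4).

Now let $\delta$ be arbitrary. Apply Lemma 3.3 and Cauchy–Schwarz, choosing first $\sigma$ and then $\rho_1$ small. Whenever $\zeta\le\rho_1$ and $a\le\rho_1$ on an interval of length at most one, we obtain $\|R\|\le r_0$ and $C_1\delta\int\|e\|\le1/2$ on that interval. Grönwall's inequality applied to Eq. (6) gives

$$a(t)\le2e^{-t/2}a(0)+4\zeta$$

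for as long as $a\le\rho_1$. If $2a(0)+4\zeta<\rho_1$, this holds for all time. Lemma 3.3 again gives Eq. (4). □

### 3.3 A gap that sustains itself

Let $S$ be a set of $j<N$ experts, where either $j=k$ or $k=1$. Define

$$D_S(y)=\big(k\text{th largest of }(y_i)_{i\in S}\big)-\max_{i\notin S}y_i,\qquad\kappa=\frac qj-\frac{1-q}{N-j}.$$

Then $\kappa>0$ exactly when $q>j/N$.

**Lemma 3.4 (Gap growth).** *Suppose $\kappa>0$ and $0<\theta\le\kappa/2$. There is $\epsilon>0$ with the following property for every $\beta\in(0,\theta]$. On an interval starting at time $0$, let $y$ be absolutely continuous and let tokens be routed by the logits $-sy+F(t)x$. If*

$$\|F\|\le\epsilon\beta,\qquad\|\dot y+y-e\|\le\epsilon,\qquad D_S(y(0))\ge\beta,$$

*then throughout the interval*

$$D_S(y(t))\ge\tfrac\beta2e^{-t}+(\kappa-\theta)(1-e^{-t}). \tag{7}$$

*Proof.* Choose $\sigma$ with $\omega:=\omega(\sigma)\le\theta/16$. Put $b=2\epsilon\beta/\sigma$ and $\ell=\beta/(4\log N)$. Define

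$$M_{\rm out}=\ell\log\sum_{i\notin S}e^{y_i/\ell},\qquad M_{\rm in}=\begin{cases}\min_{i\in S}y_i,&j=k,\\ \ell\log\sum_{i\in S}e^{y_i/\ell},&j>k=1.\end{cases}$$

The smoothed gap $\widetilde D=M_{\rm in}-M_{\rm out}$ differs from $D_S$ by at most $\beta/4$. We estimate its derivative while $D_S>b$. During that time, tokens with $s<-\sigma$ are routed entirely within $S$.

*Outside $S$.* Let $w=\nabla M_{\rm out}$. This is a probability vector supported outside $S$, and $\langle w,y\rangle\ge M_{\rm out}-\beta/4$. If a token with $s>\sigma$ has a top-$k$ set containing $i$ but not $i'$, then $y_i\le y_{i'}+b$. The mean weight of its selected experts outside $S$ is thus at most $e^{b/\ell}/(N-j)$. Every assignment is a mixture of top-$k$ sets, so $\langle w,\pi\rangle\le e^{b/\ell}/(N-j)$. Hence

$$\dot M_{\rm out}\le-M_{\rm out}+\frac\beta4+\frac{(1-q)e^{b/\ell}}{N-j}+\omega-\frac1N+\epsilon.$$

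*Inside $S$.* If $j=k$, every expert in $S$ has load at least $(q-\omega)/k$. If $j>k=1$, a token with $s<-\sigma$ selects only experts with $y_i\ge\max y-b$. Each of them has weight at least $e^{-b/\ell}/j$ in $\nabla M_{\rm in}$. In both cases,

$$\dot M_{\rm in}\ge-M_{\rm in}+\frac{(q-\omega)e^{-b/\ell}}j-\frac1N-\epsilon.$$

The ratio $b/\ell=8\epsilon\log N/\sigma$ does not depend on $\beta$. For small $\epsilon$ we therefore have

$$\frac d{dt}\widetilde D\ge-\widetilde D+\kappa-\theta/2.$$

Integrate from $\widetilde D(0)\ge3\beta/4$ and subtract $\beta/4$ to obtain Eq. (7). The right side of Eq. (7) is at least $\beta/2$, which exceeds $b$ if $\epsilon<\sigma/4$. So the condition $D_S>b$ never fails. □

A gap also determines the loads. If $|S|=k$ and $D_S(y)\ge D>0$, a token with $|s|>2\|A\|/D$ selects all of $S$ when $s<0$ and none of $S$ when $s>0$. Therefore

$$|f_i-q/k|\le\omega(2\|A\|/D)\qquad(i\in S). \tag{8}$$

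### 3.4 Proof of Theorem 3.2

Take $j=k$ and put $y^S=\kappa(\mathbf 1_S-ku)$. This vector has gap $\kappa$ and norm at most one, and its entries on $S$ equal $q/k-1/N$.

*(a)* Take $\epsilon$ from Lemma 3.4 with $\theta=\kappa/2$. Start the clock at a small time $t_0>0$, in the open set

$$\|X\|<2t_0,\qquad\|A\|<\epsilon\kappa t_0/8,\qquad D_S(y)>\kappa t_0/4.$$

This set contains $-t_0y^Sm^\top$. For $t\ge t_0$ we have

$$\|X(t)\|\le Ct,\qquad\|R(t)\|\le C\delta t,\qquad\|A(t)\|\le\epsilon\kappa t_0/8+C\delta t^2.$$

So there is $t_1\le1/4$, independent of $t_0$, with the following property. If $t\in[t_0,t_1]$ and $D_S(y(t))\ge\kappa t/4$, then Lemma 3.4 applies on $[t,3t]$ with $F=A$ and $\beta=\kappa t/4$. It gives

$$D_S(y(3t))\ge\tfrac\kappa2(1-e^{-2t})\ge3\kappa t/4.$$

By iteration the gap reaches $\kappa t_1/4$, however small $t_0$ is.

*(b)* Fix a small $\theta'\le\kappa/2$ and start near $-y^Sm^\top$. By Eq. (3), $\|A\|$ and $\|R\|$ remain as small as we wish for all time, provided $\|A(0)\|$, $\delta$ and $\zeta$ are small. Apply Lemma 3.4 with both $\theta$ and $\beta$ equal to $\theta'$. It gives $D_S(y)\ge\kappa-2\theta'$ at all large times.

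Write $o(1)$ for errors that can be made arbitrarily small by these choices. Equation (8) gives $f_i=q/k+o(1)$ on $S$. By Eq. (3), eventually $y_i=y_i^S+o(1)$ on $S$. The gap bound then gives $y_i\le y_i^S+o(1)$ outside $S$. Both vectors sum to zero, so $y=y^S+o(1)$.

Expanding the softmax at zero yields

$$P-u=\frac{Wm}N+O(\|W\|^2)=-\frac{\delta\|m\|^2}N\big(y^S+o(1)\big).$$

Thus $S$ has the $k$ smallest soft masses. Finally,

$$L-1=N\langle e,P-u\rangle=-\delta\|m\|^2\big(\kappa(q-k/N)+o(1)\big),$$

and $\kappa=(qN-k)/(k(N-k))$. □

## 4 REACHING THE TRAP

Theorem 3.2 gives open sets of bad initializations. We now show that a specially chosen start is not needed.

### 4.1 Every initialization, with weak noise

Add $\nu\,dB$ to Eq. (2), where $B$ is standard Brownian motion on matrices with zero column sums. The task term and the assignments may be any progressively measurable choices.

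**Theorem 4.1 (Capture from every initialization).** *Let $q>k/N$ and $\theta>0$. For sufficiently small $\delta$ and $\zeta$, and every initial router,*

$$\lim_{\nu\downarrow0}\ \liminf_{t\to\infty}\ \Pr\big(\text{some }k\text{ experts each satisfy }|f_i(t)-q/k|\le\theta\big)=1.$$

This includes perfectly balanced initial routers. By Lemma 3.4, noise needs to open only a small gap, after which the drift completes the capture. Undoing the capture requires a fluctuation of fixed size. Appendix A compares the probabilities of these two events. The waiting time that the proof allows is exponential in $\nu^{-2}$.

### 4.2 Gaussian initialization, without noise

With many experts, no rare fluctuation is needed.

**Theorem 4.2 (Capture from random initialization).** *Let $k=1$ and $\eta\in(0,1)$. Fix a token law with $q>0$ and $\omega(\sigma)=O(\sigma)$. Draw the entries of $W(0)$ independently from a centered Gaussian of any positive variance. With probability tending to one as $N\to\infty$, the following holds.*

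*For every $\theta>0$ there is $\delta_0=\delta_0(W(0),\theta)>0$ such that, if $\delta,\zeta\le\delta_0$, every solution has a fixed set of at most $N^\eta$ experts with total load at least $q-\theta$ at all large times.*

*Proof.* We first study the reduced flow $dV/d\tau=-em^\top$ with $V(0)=W(0)$. Up to a common shift, its logits are $g-sY$, where

$$g=V(0)x,\qquad Y(\tau)=\int_0^\tau f .$$

Here we use the Gaussian rows before centering. Note that $Y\ge0$ and $\sum_iY_i=\tau$. Put

$$M=\max_iY_i,\qquad I(\tau)=\int_0^\tau\|f\|^2,\qquad j=\lfloor N^\eta\rfloor.$$

The reduced flow is unchanged when $V$ and $\tau$ are rescaled together, so we may assume that the largest initial row has norm one. Constants in Steps 1–3 do not depend on $N$.

*Step 1: few experts can serve the negative tokens.* Let $b=\eta/8$. With probability tending to one:

- the convex hull of the rows contains the ball of radius $1-b/2$;
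- at most $N^{\eta/2}$ rows have norm above $1-b$.

Indeed, for $N$ standard Gaussian rows in fixed dimension, the largest norm and the largest projection on any fixed direction are both $(1+o(1))\sqrt{2\log N}$ in probability. A finite net of directions gives the first claim. The expected number of rows of norm above $(1-b-o(1))\sqrt{2\log N}$ is $N^{2b-b^2+o(1)}$, which gives the second.

Suppose a token with $s<0$ selects an expert $i$ whose initial row has norm at most $1-b$. Then $|s|Y_i\ge b\|x\|/2$. Since $|s|\le\|x\|$, this forces $Y_i\ge b/2$. At most $2\tau/b$ experts satisfy that inequality, so

$$\|f\|^2\ge\frac{q^2}{N^{\eta/2}+2\tau/b}.$$

Integrating gives $I_0:=I(j)\ge c\log N$.

*Step 2: an energy identity.* As in Eq. (5), the derivative of $\mathbb E[(T(g-sY)-T(g))/s]$ is $-\|f\|^2$. The integrand is bounded by $M$, so no truncation is needed. Substituting $T(g-sY)=\langle\pi,g-sY\rangle$ gives

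$$I=\langle f,Y\rangle+\mathbb E\,\frac{T(g)-\langle\pi,g\rangle}{s}. \tag{9}$$

The numerator lies between $0$ and $\min\{2,|s|M\}$. The assumption on $\omega$ gives

$$\mathbb E\min\{2/|s|,M\}\le C\log(2+M).$$

Moreover, a token with $s<0$ has $\langle\pi,Y\rangle\ge M-\min\{2/|s|,M\}$. Consequently

$$qM-C\log(2+M)\le I\le M+C\log(2+M).$$

For large $N$ and $\tau\ge j$, Step 1 makes $I$ large. These bounds and Eq. (9) then yield

$$I/2\le M\le2I/q,\qquad\langle f,Y\rangle\ge I-C\log I.$$

*Step 3: linear growth.* By Cauchy–Schwarz, $\|Y\|^2\le\tau I$. Hence

$$\frac{dI}{d\tau}=\|f\|^2\ge\frac{\langle f,Y\rangle^2}{\|Y\|^2}\ge\frac{(I-C\log I)^2}{\tau I}.$$

Separating variables gives, for large $N$,

$$\log\frac\tau j\le\int_{I_0}^{I(\tau)}\Big(\frac1r+\frac{C\log r}{r^2}\Big)dr\le\log\frac{2I(\tau)}{I_0}.$$

Thus $M\ge I_0\tau/(4j)\ge2\tau/j$. The $(j+1)$st largest entry of $Y$ is at most $\tau/j$. If $S$ indexes the $j$ largest entries of $Y(\tau)$, then

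$$D_S(Y(\tau)/\tau)\ge1/j\qquad(\tau\ge j). \tag{10}$$

*Step 4: return to the softmax flow.* Fix $N$ large enough that $\kappa>0$ for this $j$, fix $W(0)$, and undo the normalization. Equation (10) holds for all large $\tau$, uniformly over reduced solutions.

For a solution of Eq. (2), put $V=e^tW$ and $\tau=\delta(e^t-1)$. Then

$$X=\frac V{\delta+\tau},\qquad\frac{dV}{d\tau}=-em^\top+R,\qquad\|R\|\le\frac{C\delta\|V\|}{\delta+\tau}+\zeta.$$

On a fixed interval $[0,\tau_1]$, the paths $V$ are uniformly Lipschitz, and $\int\|R\|\,d\tau\to0$ as $\delta,\zeta\to0$. Any such sequence of solutions has a subsequence along which $V$ converges uniformly and $\pi$ converges weak-\* in $L^\infty$. The linear constraints on $\pi$ and the identity $\langle\pi,Vx\rangle=T(Vx)$ pass to the limit. Every limit therefore solves the reduced flow.

Choose $\tau_1$ large and then $\delta,\zeta$ small. At $\tau=\tau_1$, the matrix $A$ is arbitrarily small, and $y$ is arbitrarily close to $Y(\tau_1)/\tau_1-u$ for some reduced solution. By Eq. (10), some set $S$ of size $j$ has $D_S(y)\ge1/(2j)\ge\kappa/2$.

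From then on $A$ and $R$ remain small by Eq. (3). Lemma 3.4, with both of its parameters equal to $\kappa/2$, gives $D_S(y)\ge\kappa/4$ forever. All tokens with $s<-8\|A\|/\kappa$ are routed into $S$, and their mass is at least $q-\theta$. □

## 5 LOGITS OF ORDER ONE

Under weak coupling the logits become small. The sign of $s$ also matters when they do not. Write $h=s/\|m\|$ for the coordinate of $x$ along its mean, and $\xi$ for the orthogonal part.

**Proposition 5.1 (Balance under a positive margin).** *Suppose $h\ge h_0>0$ almost surely, and put $\varsigma^2=\|\mathbb E\xi\xi^\top\|_{\rm op}$. Let $\delta$, $\zeta$ and the initialization be arbitrary. If each token's logits differ by at most $\Lambda$ along a solution, then*

$$\limsup_{t\to\infty}\frac1t\int_0^t\|f-u\|^2\le e^\Lambda\Big(\frac{2\zeta}{h_0^2}+\frac{N\varsigma^4}{h_0^4}\Big).$$

*Proof.* Let $U=\mathbb E[T(Wx)/h]\ge0$ and $\mathcal V=\mathbb E[f^\top Jf]$. By Eq. (5),

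$$\dot U\le-U-\delta N\Big(f^\top\mathbb E[hJ]f+\big\langle\mathbb E[\pi\xi^\top/h],\,\mathbb E[Jf\xi^\top]\big\rangle\Big)+\frac{\delta\zeta}{h_0}.$$

Every random vector $a$ satisfies $\|\mathbb E[a\xi^\top]\|^2\le\varsigma^2\,\mathbb E\|a\|^2$, and $0\preceq J\preceq I$. The expression in parentheses is therefore at least

$$h_0\mathcal V-\frac{\varsigma^2\sqrt{\mathcal V}}{h_0}\ge\frac{h_0\mathcal V}2-\frac{\varsigma^4}{2h_0^3}.$$

Integrate and use $U\ge0$. Finally, $p_i\ge e^{-\Lambda}/N$ implies $\mathcal V\ge e^{-\Lambda}\|f-u\|^2/N$. □

**A repair.** Replace $x$ by $(x,b)/\sqrt{1+b^2}$ for a constant $b>1$. The new tokens have

$$q=0,\qquad h\ge\frac{b^2-1}{b^2+1},\qquad\varsigma^2\le\frac4{b^2+1}.$$

Theorem 3.1 and Proposition 5.1 then apply for every token law. Up to a common rescaling, this adds a bias whose learning rate is $b^2$ times that of the weights. The scale matters: when tokens have norm $\sqrt d$, an ordinary bias corresponds to only $b^2=1/d$.

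In the opposite direction, any positive mass of negative tokens can sustain overload at any fixed logit scale. The next result uses Gaussian tokens in place of bounded ones.

**Theorem 5.2 (Overload at large coefficients).** *Let $k=1$ and $x=(h,\xi)$, where $h$ is bounded, $\mathbb Eh>0$, $\Pr(h<0)>0$, and $\xi\sim\mathcal N(0,I_d/d)$ is independent of $h$. Fix $v>0$ and $K>1$. Let $W^\star=(0,v\sqrt d\,Q)$, where $Q\in\mathbb R^{N\times d}$ has orthonormal rows, and take $G=\lambda W^\star$.*

*If $N$, then $\delta$, and then $d$ are sufficiently large, Eq. (1) has a locally exponentially stable equilibrium with*

$$f_1>K/N,\qquad P_1<1/N,\qquad L<1.$$

Without the Switch term, every trajectory in this model converges to $W^\star$. Its logits are independent $\mathcal N(0,v^2)$ variables, so its loads are exactly uniform. The Switch term leaves $W^\star$ stationary but creates the overloaded attractor. Appendix B gives the proof.

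## 6 RELATED WORK

The closest work is Anonymous (2027), which determines the infimum of the top-1 loss and the extremal loads. The identity $L-1=N\langle f-u,P-u\rangle$, and its reading as hard–soft alignment, come from that paper. Tao et al. (2026) call a falling loss with growing imbalance *token gerrymandering*, and give a two-expert calculation and a training run. We add conditions under which the detached update reaches such states and remains in them. To our knowledge, the threshold $k/N$ is new.

Wang et al. (2026) linearize the softmax around zero and show that near-minimizers of a soft balancing loss suppress the shared direction of the tokens. Equation (2) uses the same linearization. With hard loads in the feedback, that direction is suppressed below our threshold and can be amplified above it. Hou & Yurtsever (2026) interpret the auxiliary loss as proportional control by treating logits as free parameters. Kiselev (2026) and Xu et al. (2026) study collapse caused by reinforcement or by the task loss. The instability in Theorem 3.2 needs neither.

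Bias-based balancing (Wang et al., 2024) is analyzed by Han & Zhong (2025) through an assignment dual. For constant $s$, our potential reduces to that classical convex dual (Aurenhammer et al., 1998). The signed weight $1/s$ makes it a difference of convex functions. The comparison of entry and exit costs in Appendix A follows the approach of Freidlin & Wentzell (2012).

## 7 CONCLUSION

For a linear router under gradient flow with weight decay, stability of the uniform router is decided by comparing $q$ with the activation ratio $k/N$. Under weak coupling, the same comparison separates global approximate balance from permanent capture. Any fixed token law with $q>0$ falls on the unstable side once the layer is sparse enough, and a sufficiently fast bias removes the instability.

We have not treated the boundary case $q=k/N$, adaptive optimizers, minibatch estimates or changing token representations. We also have not measured $q$ in released models, so whether this mechanism causes the anti-alignment observed there remains an empirical question. Computing $q$ requires only the router's inputs.

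## A PROOF OF THEOREM 4.1

Take $j=k$, and take $\epsilon\le\|m\|/10$ from Lemma 3.4 with tolerance $\kappa/2$. Define

$$O^{t_0}(t)=\int_{t_0}^te^{-(t-t')}\,dB(t').$$

Integration by parts gives $\|O^{t_0}(t)\|\le2\sup_{t'\in[t_0,t]}\|B(t')-B(t_0)\|$. The process $Z=X-\nu O^{t_0}$ is absolutely continuous and satisfies $\dot Z=-Z-em^\top+R$, where $e$ and $R$ are evaluated at $X$. Throughout, $y$ and $A$ are the coordinates of $X$.

**Typical states.** For $r\in(0,1]$, let

$$E_t(r)=\{\|X(t)\|\le C_0+1,\ \|A(t)\|\le r\}.$$

After a deterministic time, $\|X-\nu O^0\|\le C_0$. If $\delta+\zeta\le cr$, variation of constants gives, for large $t$,

$$\|A(t)\|\le\frac r2+C\nu\Big(\|O^0(t)\|+\int_0^te^{-(t-t')}\|O^0(t')\|\,dt'\Big).$$

The variables $\|O^0(t')\|$ are uniformly sub-Gaussian. By Jensen's inequality, so is the integral. Thus, for large $t$,

$$\Pr(E_t(r)^c)\le Ce^{-cr^2/\nu^2}. \tag{11}$$

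**A small gap grows.** Let $\beta\le\kappa/4$, and let $\delta,\zeta$ be small in terms of $\beta$. Suppose that at time $t_0$ the norm $\|X\|$ is at most a fixed constant, $\|A\|\le\epsilon\beta/2$, and $D_S(y)\ge\beta$. Suppose also that

$$\nu\sup_{t\in[t_0,t_0+2]}\|B(t)-B(t_0)\|\le\epsilon\beta/8.$$

Write $Z=-\tilde ym^\top+\tilde A$ with $\tilde Am=0$. Lemma 3.4 applies to $\tilde y$ with $F=\tilde A+\nu O^{t_0}$. It gives $D_S(\tilde y)\ge0.31\kappa$ on $[t_0+1,t_0+2]$. Since $|D_S(y)-D_S(\tilde y)|\le\epsilon\beta/(2\|m\|)\le\kappa/80$,

$$D_S(y(t))\ge\kappa/4\qquad(t_0+1\le t\le t_0+2). \tag{12}$$

**Leaving.** Let $H_t$ be the event that $D_S(y(t))\ge\kappa/4$ for some set $S$ of size $k$. Apply Eqs. (11) and (12) with $\beta=\kappa/4$, together with the Gaussian tail of the Brownian maximum. For large $t$,

$$\Pr(H_t\setminus H_{t+2})\le b_\nu:=Ce^{-c_0/\nu^2}. \tag{13}$$

The constant $c_0$ does not change when $\delta$ and $\zeta$ are decreased.

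**Entering.** Now take a smaller $\beta$, to be fixed below, and condition on a history in $E_t(\epsilon\beta/4)$. Let $S$ index the $k$ largest entries of $y(t)$, so that $D_S(y(t))\ge0$. Consider the event that, for $t'\in[t,t+\beta]$, the increment $\nu(B(t')-B(t))$ stays within $\epsilon\beta/16$ of the path

$$-K(t'-t)(\mathbf 1_S-ku)m^\top.$$

If $K\beta\le1$, then on this event $X$ is bounded, and the drift of $y$ has norm at most a constant $C_2$. Neither bound depends on $K$ or $\beta$. Fix $K=2C_2+2$. Then

$$D_S(y(t+\beta))\ge(K-2C_2-1)\beta=\beta.$$

The prescribed path has no $A$-component, so $\|A(t+\beta)\|\le\epsilon\beta/2$ for small $\delta,\zeta$.

By the Cameron–Martin formula and Jensen's inequality, shifting a symmetric set of paths by $\phi$ multiplies its Wiener measure by at least $\exp(-\frac12\int\|\dot\phi\|^2)$. The event above therefore has conditional probability at least $\frac12e^{-C_3\beta/\nu^2}$ for small $\nu$. Applying Eq. (12) from time $t+\beta$ shows that $H_{t+2}$ has conditional probability at least

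$$a_\nu:=\tfrac14e^{-C_3\beta/\nu^2}.$$

Fix $\beta\le\min\{\kappa/4,1/K\}$ with $C_3\beta<c_0$, and then take $\delta$ and $\zeta$ small.

**Comparison.** Combining the entry bound with Eq. (13) gives

$$\Pr(H_{t+2}^c)\le(1-a_\nu)\Pr(H_t^c)+b_\nu+a_\nu\Pr\big(E_t(\epsilon\beta/4)^c\big).$$

By iteration and Eq. (11),

$$\limsup_{t\to\infty}\Pr(H_t^c)\le\frac{b_\nu}{a_\nu}+Ce^{-c\epsilon^2\beta^2/\nu^2},$$

which tends to zero with $\nu$. Finally, choose $r$ with $\omega(8r/\kappa)\le\theta$ and require $\delta+\zeta\le cr$. On $H_t\cap E_t(r)$, Eq. (8) gives the stated loads. □

## B PROOF OF THEOREM 5.2

**Reduction to the mean coordinate.** In this appendix we do not center the rows, and we write $W=(-y,\sqrt d\,\Xi)$. The logits are $z=-hy+\Xi g'$, with $g'$ standard Gaussian. Let $\varphi(z)=\langle f,\operatorname{softmax}(z)\rangle$, with $f$ held fixed. Gaussian integration by parts turns the flow into

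$$\dot y=-y+\delta N\,\mathbb E[hJ]f,\qquad\dot\Xi=-(\Xi-vQ)-\frac{\delta N}d\,\mathbb E[\nabla^2\varphi]\,\Xi.$$

The loads and expectations depend only on $y$ and $\Xi\Xi^\top$. They are smooth where $\Xi\Xi^\top$ is invertible.

Split $\Xi=\Xi_1Q+\Xi_2$ with $\Xi_2Q^\top=0$. The subspace $\Xi_2=0$ is invariant. The linearization in $\Xi_2$ decouples, and its eigenvalues are $-1+O(1/d)$ for fixed $N$ and $\delta$. The remaining variables $(y,\Xi_1)$ form a system of fixed dimension that is smooth in the parameter $1/d$. At $1/d=0$ and $\Xi_1=vI$, its Jacobian is block triangular, with block $-I$ for $\Xi_1$.

By the implicit function theorem, it suffices to find a linearly stable equilibrium of

$$\dot y=-y+\delta\Phi(y),\qquad\Phi(y)=N\,\mathbb E[hJ]f=-N\,(DP)^\top f,$$

where $z=vg-hy$ and $g\sim\mathcal N(0,I_N)$. The direction $\mathbf 1$ decouples with eigenvalue $-1$. Dividing by $\delta$ and applying the theorem again at $1/\delta=0$, it suffices to find a zero of $\Phi$ whose Jacobian on $\mathbb R^N/\mathbb R\mathbf 1$ has only negative eigenvalues. Strict inequalities for $f_1$, $P_1$ and $L$ survive both perturbations.

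**The equilibrium.** From here on, constants do not depend on $N$. Let $\mathbf e_i$ denote the coordinate vectors. Take $y=b\,\mathbf e_1$ and put $\psi_N(b)=NP_1$.

For $b$ in a compact set, the AM–GM inequality gives $Np_i\le Ce^{v(g_i-\bar g)}$, where $\bar g$ is the mean entry of $g$. All moments of $Np_i$ are thus bounded uniformly in $N$. By the law of large numbers, $\psi_N$ and its first two derivatives converge locally uniformly to those of

$$\psi(b)=\mathbb Ee^{-bh}.$$

This function is strictly convex, has $\psi'(0)<0$, and tends to infinity as $b\to\infty$. It has a minimizer $b^\star>0$ with $\psi(b^\star)<1$. For large $N$ there is therefore $b_N\to b^\star$ with

$$\psi_N'(b_N)=0,\qquad\psi_N''(b_N)>0,\qquad\psi_N(b_N)<1.$$

On this line $f_2=\dots=f_N$, so $\Phi=-N(f_1-f_2)\nabla P_1$. Symmetry and invariance under common shifts give $\nabla P_1=0$ at $b_N$. Hence $\Phi(b_N\mathbf e_1)=0$.

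There is $c>0$ such that $-b_Nh/v\ge c$ with probability at least $c$. A Gaussian change of measure gives

$$Nf_1\ge cN\Pr\Big(g_1+c>\max_{i\ge2}g_i\Big)=c\,\mathbb E\exp\big(c\max_ig_i-c^2/2\big)\longrightarrow\infty.$$

Thus $f_1>K/N$ and $P_1<1/N$ for large $N$, and

$$L-1=\frac{N^2}{N-1}\Big(f_1-\frac1N\Big)\Big(P_1-\frac1N\Big)<0.$$

**Stability.** The Jacobian commutes with permutations of experts $2,\dots,N$. Modulo $\mathbf 1$, it acts as one scalar on $\mathbf e_1$ and as another on all differences $\mathbf e_i-\mathbf e_{i'}$ with $i,i'\ge2$. The first scalar is

$$-\frac N{N-1}(f_1-f_2)\,\psi_N''(b_N)<0.$$

For the second, let $w=\mathbf e_2-\mathbf e_3$. Then

$$D\Phi\,w=N\,\mathbb E[hJ]\,Df\,w-N\,\mathbb E[h^2\nabla^2\varphi]\,w.$$

By symmetry, $\mathbb E[hJ]w=a_1w$ and $Df\,w=-a_2w$. The first coefficient is

$$a_1=\mathbb E[h(p_2-p_2^2+p_2p_3)]=\frac{\mathbb Eh+o(1)}N.$$

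Let $i^\star$ be the selected expert. Differentiating the Gaussian density gives

$$a_2=v^{-1}\,\mathbb E\big[h(g_2-g_3)\mathbf 1\{i^\star=2\}\big].$$

Since $b_Nh$ is bounded, $\Pr(i^\star=1)\to0$. Exchangeability then gives

$$(N-1)\,\mathbb E[hg_2\mathbf 1\{i^\star=2\}]=\mathbb E\Big[h\,\mathbf 1\{i^\star\ne1\}\max_{i\ge2}g_i\Big]=(\mathbb Eh+o(1))\sqrt{2\log N}.$$

With $g_3$ in place of $g_2$, the maximum is replaced by the mean of the losing $g_i$ with $i\ge2$, and the expectation is $O(1)$. Hence $Na_2\to\infty$.

Finally, since $f\ge0$,

$$w^\top\nabla^2\varphi\,w=\sum_ip_i\big(f_i-\langle f,p\rangle\big)\big(w_i-\langle p,w\rangle\big)^2\ge-\langle f,p\rangle(p_2+p_3).$$

By the moment bounds, the last product has expectation $O(N^{-2})$. The second scalar is therefore at most

$$\frac{C-(Na_1)(Na_2)}N,$$

which is negative for large $N$. □
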